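# Sampling from Gamma Distributions with One Stored Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

Table methods such as the ziggurat and the acceptance tail method rebuild their tables whenever the shape of a gamma distribution changes. It is shown that one stored table of $N$ intervals suffices for exact generation with every shape $\alpha\ge\alpha_0$, where $\alpha_0>1$ is fixed. The shape only determines a window of consecutive entries and an affine map, both found in constant time. The probability that a value is not obtained directly from the table is $O(\ln N\ln\ln N/N)$, uniformly in $\alpha$. This order is proved optimal, even on an arbitrarily short fixed range of shapes above 1, among generators that select equally likely entries from a window whose ends move monotonically with $\alpha$ and then apply an affine map.

## 1. INTRODUCTION

This paper determines how efficient a table of intervals can be when it has to serve a whole range of gamma random variables (rv's). Section 2 defines shared tables and gives a general way of initializing them. Section 3 applies it to the gamma family. Section 4 proves the matching lower bound.

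The ziggurat of Marsaglia and Tsang [8] and the acceptance tail (AT) method of Shmerling [11] obtain most values by selecting one of $n$ equally likely entries and rescaling a uniform rv. For a decreasing probability density function (pdf) with bounded derivative and exponentially small tail, Theorem 1 of [11] bounds the probability that more work is needed by $O(\ln n/n)$. A similar estimate is indicated there for gamma rv's. That gamma generator solves nearly $n$ equations for each new shape, on the grounds that stored tables cannot be used for this family.

When the shape changes from call to call, one normally turns to generators without tables, such as [7] or the recent [4]. Baumgarten [2] avoids the repeated setup of numerical inversion for families that admit a suitable transformation. We know of no earlier efficiency bounds for exact tables shared by the gamma family.

We show that for $\alpha\ge\alpha_0>1$ the setup can be removed at the price of a factor $\ln\ln N$ in the bound of [11]. For shared tables as defined below, this price cannot be avoided.

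Several ideas are borrowed. Placing all entries below the pdf, so that they need no test, follows McFarland [9]. Writing a monotone function as a mixture of uniform pdf's is Khinchin's representation (see [3]). The entries are ordered by a variant of van der Corput's halving construction. The discrepancy bound for arbitrary planar measures in [1] would lose a factor $\sqrt{\ln N}$ at that point. The lower bound is related to Schmidt's theorem [10], and its last step adapts the method of Liardet and of Tijdeman and Wagner [12], as presented in [5].

## 2. DESCRIPTION OF THE GENERAL SHARED TABLE METHOD

Let $f_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$, and $M=\alpha-1$. The letters $C,c$ designate positive constants that may change from line to line. They may depend on the range of shapes, but not on $\alpha$ or on the table size.

A *shared table* has at most $N$ entries $(I_i,p_i)$, where $I_i$ is a bounded interval of positive length and $0\le p_i\le1$. With each shape $\alpha$ we associate

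- a *window* $W_\alpha=\{l_\alpha,\dots,r_\alpha\}$, where $l_\alpha$ and $r_\alpha$ are monotone functions of $\alpha$;
- a number $\lambda_\alpha\ge|W_\alpha|$;
- an invertible affine map $T_\alpha$.

A value is generated as follows.

1. Select each $i\in W_\alpha$ with probability $1/\lambda_\alpha$. With the remaining probability go to step 3.
2. With probability $p_i$ return $T_\alpha(Z)$, where $Z$ is uniform on $I_i$.
3. Otherwise continue in any way that gives the output the pdf $f_\alpha$.

For a fixed shape, the fast steps of the gamma generator in [11] have this form. Let $P^*(\alpha)=\sum_{i\in W_\alpha}p_i/\lambda_\alpha$ designate the probability that step 3 is not reached. Put
$$G_\alpha=\sum_{i\in W_\alpha}p_i\frac{\mathbf 1_{I_i}}{|I_i|},\qquad F_\alpha(z)=\lambda_\alpha|T_\alpha'|\,f_\alpha(T_\alpha z).$$
Exactness implies
$$G_\alpha\le F_\alpha\quad\text{a.e.},\qquad \int(F_\alpha-G_\alpha)=\lambda_\alpha\bigl(1-P^*(\alpha)\bigr).\tag{1}$$

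To initialize such a table we need lists whose initial segments follow a growing function from below. We begin with a simple kind of growing function. A *fan* with hub $a$ and kernel $k\ge0$ is a family
$$\Phi_t(z)=\int_0^t\!\!\int_0^\infty k_s(w)\,\mathbf 1_{J(w)}(z)\,dw\,ds,\qquad 0\le t\le1,$$
where either $J(w)=(a,a+w)$ for all $w$, or $J(w)=(a-w,a)$ for all $w$. The kernel is called *regular* in either of two cases:

(a) $k_t(w)k_{t'}(w')-k_t(w')k_{t'}(w)$ does not change sign over $t<t'$, $w<w'$. In this case put $V=1$.

(b) $k_t(w)=k(w)e^{g(t,w)}$ with $|\partial_tg|\le V$.

Let $P_t$ have pdf proportional to $wk_t(w)$. For a regular kernel, any interval $B$ and any $x$, the function
$$t\mapsto P_t(w\le x\mid B)\quad\text{has total variation at most }V\tag{2}$$
on the set where it is defined. In case (a) it is monotone. In case (b) its derivative is the covariance of an indicator with $\partial_tg$.

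In the next two lemmas the kernel is regular and vanishes outside $R\le w\le2R$. We write $\nu_t(B)=\int_0^t\int_Bwk_s(w)\,dw\,ds$ and $m=\lfloor\nu_1([R,2R])\rfloor$.

**Lemma 1.** *There are $m$ points $(t_j,w_j)$ such that, for all $t$ and all intervals $B$,*
$$\bigl|\#\{j:t_j\le t,\ w_j\in B\}-\nu_t(B)\bigr|\le D:=C(1+V)\ln(m+2).$$

**Proof.** We may assume $m\ge1$. Let $t_0=0$, and let $t_j$ be the first time at which $\nu_t$ has total mass $j$. Choose a time in $(t_{j-1},t_j]$ at which $P_t$ is defined, and call that distribution $P^j$. By (2), $\nu_{t_k}([R,x])$ differs from $\sum_{j\le k}P^j([R,x])$ by at most $V$.

Put $d=\lceil\log_2m\rceil$. Cut $[R,2R]$ into $2^d$ intervals of equal mass under $\sum_jP^j$. This mass is at most 1. Regard the intervals as the leaves of a complete binary tree, and send the indices $1,\dots,m$ down from the root as follows.

At a vertex $B$ with children $B',B''$, let $\pi_j=P^j(B'\mid B)$ for the indices that reach $B$. Add these numbers in increasing order of $j$. Send $j$ to $B'$ if the integer part of the running sum increases, and to $B''$ otherwise. No index reaches a child to which it gives probability zero. The errors $\xi_j=\mathbf 1\{j\text{ goes to }B'\}-\pi_j$ have partial sums in $(-1,0]$. Finally, let $w_j$ be an interior point of the leaf reached by $j$.

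Fix an endpoint $x$ of a leaf. Let $B_h(j)$ be the vertex of depth $h$ visited by $j$, and put
$$\Sigma_h=\sum_{j\le k}P^j(w\le x\mid B_h(j)).$$
Only a vertex $B$ with $x$ in its interior contributes to $\Sigma_{h+1}-\Sigma_h$. Its contribution is
$$\sum_j\xi_j\bigl(P^j(w\le x\mid B')-P^j(w\le x\mid B'')\bigr),$$
where terms with $\pi_j\in\{0,1\}$ vanish and are omitted. One of the two conditional probabilities is constant. By (2) and summation by parts, the contribution is at most $1+V$ in absolute value. Therefore $|\Sigma_d-\Sigma_0|\le d(1+V)$.

Now $\Sigma_d$ counts the $j\le k$ with $w_j\le x$, and $\Sigma_0=\sum_{j\le k}P^j([R,x])$. Passing to arbitrary $x$ and $t$ costs at most 2. Every interval is a difference of two initial intervals. Q.E.D.

**Lemma 2.** *There are finite sets of indices $A_t\subset\{1,\dots,m\}$, increasing with $t$, such that*
$$0\le\Phi_t-\sum_{j\in A_t}\frac{\mathbf 1_{J(w_j)}}{w_j}\le\frac{3D}{R}\,\mathbf 1_{J(2R)}.$$

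**Proof.** Take $J(w)=(0,w)$. Then $\Phi_t(z)=\int_{w>z}\nu_t(dw)/w$ for $z>0$. If $\nu_t$ has mass at most $2D$, let $A_t$ be empty. Otherwise let $v=v(t)$ be the largest number with $\nu_t((v,2R])=2D$, and put
$$A_t=\{j:t_j\le t,\ w_j\le v\}.$$
These sets increase because $v(t)$ is nondecreasing.

For $z\ge v$ the sum vanishes and $\Phi_t(z)\le2D/R$. Let $0<z<v$. On $(z,v]\cap[R,2R]$ the function $1/w$ is a mixture of indicators of intervals, with total weight at most $1/R$. By Lemma 1, the sum differs from $\int_{(z,v]}\nu_t(dw)/w$ by at most $D/R$. The remaining part $\int_{(v,2R]}\nu_t(dw)/w$ lies between $D/R$ and $2D/R$. Q.E.D.

Define
$$E_n(z)=\frac{\ln n}{1+|z|}\quad(|z|\le4\ln n),\qquad E_n(z)=ne^{-|z|/2}\quad(|z|>4\ln n).$$
Then $\int E_n=O(\ln n\ln\ln n)$. In the next lemma a prime denotes differentiation in $z$.

**Lemma 3.** *Let $\rho_t(z)$, $0\le t\le1$, be jointly continuous and absolutely continuous in $z$, with $0\le\rho_t(z)\le Ce^{-|z|/2}$. Suppose that $[0,1]$ can be cut into finitely many intervals, on each of which the following holds for some $z_0$, $\eta>0$, $\gamma\ge1$ and $z_j=z_0+j\eta$.*

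*(i) $\rho_t'\ge0$ on $(-\infty,z_{-1})$ and $\rho_t'\le0$ on $(z_1,\infty)$. Each of these half-lines is a finite union of intervals on which $|\rho_t'|$ is a regular kernel.*

*(ii) On $[z_{-3},z_3]$ we have $|\rho_t'|\le\gamma-1$ and $\rho_t\ge4\gamma\eta$, and $\partial_t\rho_t'$ is bounded.*

*Then for all large $n$ there are $O(n)$ intervals $I_j$ and a nondecreasing function $m(t)$ such that*
$$0\le n\int_0^t\rho_s\,ds-\sum_{j\le m(t)}\frac{\mathbf 1_{I_j}}{|I_j|}\le CE_n\quad\text{a.e.}$$

**Proof.** Finitely many increasing families of intervals can be merged into one list, ordered by the time of first use. Their errors add. It is therefore enough to treat one interval of times, and to treat the parts of a decomposition separately.

Write $\rho_t'=\rho^\uparrow-\rho^\downarrow$. On $[z_{-1},z_1]$ take $\rho^\uparrow=\rho_t'+\gamma$ and $\rho^\downarrow=\gamma$. Elsewhere take the positive and negative parts of $\rho_t'$. Then, almost everywhere,
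$$\begin{aligned}\rho_t={}&\int_{-\infty}^{z_{-3}}\rho^\uparrow(x)\mathbf 1_{(x,z_{-2})}\,dx+\int_{z_{-3}}^{z_1}\rho^\uparrow(x)\mathbf 1_{(x,z_2)}\,dx\\&+\int_{z_{-1}}^{z_3}\rho^\downarrow(x)\mathbf 1_{(z_{-2},x)}\,dx+\int_{z_3}^{\infty}\rho^\downarrow(x)\mathbf 1_{(z_2,x)}\,dx+e_t\mathbf 1_{(z_{-2},z_2)},\end{aligned}$$
where $e_t=\rho_t(z_{-3})-2\gamma\eta-\rho_t(z_1)+\rho_t(z_3)$. Indeed, both sides vanish at $-\infty$ and have the same derivative away from $z_{\pm2}$, and the jumps of the right side at $z_{\pm2}$ cancel. By (ii), $e_t\ge0$.

Multiply by $n$ and integrate in $t$. The last term is represented by copies of one interval, with bounded error. The other terms split into finitely many fans with regular kernels. All their intervals have length at least $\eta$.

Discard the intervals whose moving endpoint satisfies $|x|>4\ln n$. At a point $z$ they contribute at most $Cn\exp(-\tfrac12\max(|z|,4\ln n))\le CE_n(z)$.

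Split each remaining fan according to $R\le w\le2R$, $R=\eta,2\eta,4\eta,\dots$, and apply Lemma 2 with $D=O(\ln n)$. The errors vanish for $|z|>4\ln n$. Elsewhere they form a geometric series with sum $O(\ln n/(1+|z|))$. The number of intervals is at most $n\iint\rho=O(n)$. Q.E.D.

## 3. THE GAMMA VERSION OF THE METHOD

Fix $\alpha_0>1$. Put $M_0=\alpha_0-1$ and $M_1=\theta_0^{-2}>M_0$, where the small constant $\theta_0\le1/2$ is chosen in the proof of Theorem 1. We write the target rv as $T_\alpha(Z)$, with the pdf of $Z$ proportional to a function $h$. In each of two ranges, $h$ is the sum of a fixed base $h_*$, a part that grows with $\alpha$, and a part that shrinks.

*Moderate shapes, $M_0\le M\le M_1$.* Let $T_\alpha$ be the identity. For $z>0$ put
$$h=z^Me^{-z},\qquad h_*=\min(z^{M_0},z^{M_1})e^{-z},\qquad \rho_t=z^t|\ln z|e^{-z},$$
and let these functions vanish for $z\le0$. Then
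$$h=h_*+\int_{M_0}^M\rho_t\mathbf 1_{(1,\infty)}\,dt+\int_M^{M_1}\rho_t\mathbf 1_{(0,1)}\,dt.\tag{3}$$

*Large shapes, $M>M_1$.* Let $T_\alpha z=M+\sqrt M\,z$ and $\theta=M^{-1/2}$. For $z\ge0$ and $|t|\le\theta_0$ define
$$h_t(z)=\exp\Bigl(-\int_0^z\frac{v\,dv}{1+tv}\Bigr)\quad\text{if }1+tz>0,$$
and $h_t(z)=0$ otherwise. Then $h(z)=h_\theta(z)$ for $z\ge0$ and $h(z)=h_{-\theta}(-z)$ for $z\le0$. Put $h_*(z)=h_{-\theta_0}(|z|)$. Put $\rho_t=\partial_th_t$ for $z\ge0$, and $\rho_t=0$ for $z<0$. Then
$$h(z)=h_*(z)+\int_{-\theta_0}^{-\theta}\rho_t(-z)\,dt+\int_{-\theta_0}^{\theta}\rho_t(z)\,dt.\tag{4}$$

The table is initialized once, for a large integer $n$. Apply Lemma 3 to the two integrals in (3), after an affine change of $t$, and to the base, regarded as a rate that does not depend on $t$. Write down the list for the shrinking part in reverse order, then the list for the base, then the list for the growing part. The entries in use for a given shape are consecutive, and both ends of this window move to the right as $\alpha$ increases. Do the same for (4), and append the second table to the first. All $p_i$ equal 1.

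Store the functions $m(t)$ on a grid of mesh $1/n$. Always round $t$ in the direction that decreases the integral. This adds an error of at most $Ce^{-|z|/2}$. Thus
$$0\le nh-G_\alpha\le E:=CE_n\quad\text{a.e.},\tag{5}$$
where the constant is adjusted so that $K=\int E$ is an integer.

**Gamma Generator**

Given $\alpha$, look up $l_\alpha$ and $r_\alpha$ and proceed as follows.

1. Select an integer $i$ uniformly from $l_\alpha,\dots,r_\alpha+K$.
2. If $i\le r_\alpha$, return $T_\alpha(Z)$ with $Z$ uniform on $I_i$.
3. Generate $Z$ with pdf $E/K$ by inversion, and an independent $U$ uniform on $(0,1)$. If $U\,E(Z)\le nh(Z)-G_\alpha(Z)$, return $T_\alpha(Z)$. Otherwise go to step 1.

We count real arithmetic operations, comparisons, integer parts, elementary functions, table accesses and uniform rv's at unit cost.

**Theorem 1.** *Let $\alpha_0>1$. For every sufficiently large $N$ there is an $n$ for which this generator has at most $N$ entries and stores $O(N)$ numbers. For every $\alpha\ge\alpha_0$ it is exact, finds its window in $O(1)$ operations, and satisfies*
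$$1-P^*(\alpha)\le C\,\frac{\ln N\,\ln\ln N}{N}.$$
*The expected number of operations spent in step 3 is $O(N^{-1/2}\ln N\ln\ln N)$. The constants depend only on $\alpha_0$.*

**Proof.** We first verify the hypotheses of Lemma 3.

*The bases.* Each base is continuous, log-concave, bounded by $Ce^{-|z|/2}$, and Lipschitz near its maximum point $z_0$. Choose $\gamma$ large and then $\eta$ small. A kernel that does not depend on $t$ is regular.

*Moderate shapes.* The continuity and decay conditions are clear. On $(0,1)$ and on $(1,\infty)$,
$$\rho_t'=z^{t-1}e^{-z}|\ln z|\,g,\qquad g=t-z+\frac1{\ln z}.$$
On each of these intervals $g$ decreases in $z$ and has exactly one zero, which depends continuously on $t$. On either side of the zero,
$$\partial_t\ln|\rho_t'|=\ln z+1/g$$
increases in $z$, which gives regularity of type (a). Given a time $t$, take $z_0$ to be the zero, and choose $\gamma$ large and $\eta$ small. Then (i) and (ii) hold in a neighbourhood of that time. Compactness gives the finite partition.

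*Large shapes.* Let $|t|\le1/2$, $z>0$ and $y=tz>-1$. Put
$$\varphi(y)=\int_0^1s^2\,\frac{1+y}{(1+ys)^2}\,ds.$$
Differentiation gives
$$\rho_t=\frac{h_t\,z^3\varphi(y)}{1+y},\qquad \rho_t'=\frac{h_t\,z^2\,\bigl(1-z^2\varphi(y)\bigr)}{(1+y)^2}.\tag{6}$$
The function $\varphi$ is the second moment of a pdf on $[0,1]$, and this pdf is nondecreasing when $y\le0$. Hence $1/(3(1+|y|))\le\varphi\le1$. Since $s/(1+ys)\le1/(1+y)$, we also have
$$|\varphi'|\le\frac{C\varphi}{1+y},\qquad|\varphi''|\le\frac{C\varphi}{(1+y)^2}.\tag{7}$$

Next,
$$\frac{h_t}{1+y}=\exp\Bigl(-\int_0^z\frac{v+t}{1+tv}\,dv\Bigr).$$
The integrand is at least $-1$ for $v\le1$ and at least $1$ for $v\ge1$. Therefore $\rho_t\le z^3e^{2-z}$. For $t<0$ the same expression equals $(1+y)^{1/t^2-1}e^{-z/t}$, so $\rho_t$ vanishes continuously at the moving endpoint $y=-1$.

Put $Y=z^2\varphi(y)$. For $z\ge7$ we have $Y\ge2$, so $\rho_t'<0$. Moreover,
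$$Y_t=z^3\varphi',\qquad Y_z=z(2\varphi+y\varphi'),\qquad Y_{zt}=z^2(3\varphi'+y\varphi'').$$
By (6) and (7),
$$\partial_z\partial_t\ln|\rho_t'|=\frac{z^2-2}{(1+y)^2}+\frac{Y_{zt}}{Y-1}-\frac{Y_zY_t}{(Y-1)^2}\ge\frac{z^2-C(1+z)}{(1+y)^2}.$$
This is positive for $z\ge Z_0$, where $Z_0\ge7$ is an absolute constant. The support of $\rho_t$ grows with $t$, so inequality (a) also holds when some of the four values vanish. Thus $|\rho_t'|$ is regular on $[Z_0,\infty)$.

For $t=0$ we have $\varphi=1/3$, so $\rho_0$ has its maximum at $z_0=\sqrt3$. Choose $\gamma$ and $\eta$ so that (ii) holds strictly at $t=0$. Then choose $\theta_0$ so small that, for $|t|\le\theta_0$, condition (ii) persists and both $1+y$ and $|1-z^2\varphi(y)|$ stay away from zero on $[0,Z_0]\setminus(z_{-1},z_1)$. On this set, (6) gives the required signs and regularity of type (b). This completes the verification, so (5) holds.

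*The generator.* Take $n=\lfloor cN\rfloor$. One pass through the algorithm produces $Z$ with subprobability density
$$\frac{G_\alpha+(nh-G_\alpha)}{\lambda_\alpha}=\frac{nh}{\lambda_\alpha},\qquad\lambda_\alpha=|W_\alpha|+K.$$
The generator is therefore exact, and $\lambda_\alpha\ge n\int h\ge n\int h_*\ge cn$. It follows that $1-P^*(\alpha)=K/\lambda_\alpha\le CK/n$. The expected number of executions of step 3 is $K/(n\int h)\le CK/n$.

It remains to evaluate $G_\alpha(z)$. This is the sum of $1/|I_i|$ over the $i\in W_\alpha$ whose left endpoint is below $z$, minus the corresponding sum for right endpoints. Each is a weighted sum over the points (index, endpoint) in an axis-parallel rectangle. A balanced two-dimensional $k$-d tree with stored subtree sums uses $O(N)$ space and answers such a query in $O(\sqrt N)$ operations [6]. Q.E.D.

## 4. THE LOWER BOUND

The intervals, the probabilities $p_i$, the numbers $\lambda_\alpha$ and the affine maps are now arbitrary. No regularity in $\alpha$ is assumed beyond the monotonicity of the ends of the window.

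**Theorem 2.** *Let $1<\alpha_1<\alpha_2$. There is $c>0$ such that, for all sufficiently large $N$, every exact generator for the shapes $\alpha_1\le\alpha\le\alpha_2$ that uses a shared table of at most $N$ entries satisfies*
$$\sup_\alpha\bigl(1-P^*(\alpha)\bigr)\ge c\,\frac{\ln N\,\ln\ln N}{N}.$$

The proof shows that each stretch $[R,2R]$ of the tail, up to $R$ of order $\ln N$, contributes a loss of order $\ln N/N$. Two lemmas are needed.

**Lemma 4.** *Suppose that at most $k$ points cut an interval $Q$ of length 1 into pieces on which $g$ is absolutely continuous and $g'\le-s<0$ a.e. Then $\int_Q|g|\ge s/(4(k+1))$.*

**Proof.** A piece of length $\ell$ contributes at least $s\ell^2/4$. Apply the Cauchy–Schwarz inequality. Q.E.D.

Distances in $\mathbb R^4$ are taken in the maximum norm. A vertex of a tree is identified with the set of leaves below it.

**Lemma 5.** *Fix an integer $B\ge1$ and let $N$ be large. Every set of at least $N^{1/3}$ points in $[0,1)^4$ with mutual distances at least $N^{-1/2}$ contains the leaves of a complete binary tree of depth at least $c_B\ln N$, in which the distance between two siblings is at least $B$ times the diameter of each.*

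**Proof.** Expand the coordinates in a large base $g$, to $L=\lfloor\log_g\sqrt N\rfloor+1$ digits. These digits distinguish the points. Choose $g$, depending on $B$, so that $(B+1)^{4L}\le N^{1/12}$ for large $N$. Then also $2^L\le N^{1/12}$.

At least $N^{1/4}$ of the points have the same residues modulo $B+1$ in all their digits. Keep these points, and consider the tree of $g$-adic cubes that contain them. Two different children of a cube are at distance at least $B$ times their side length.

Give the leaves rank 0. Give any other vertex the largest rank of its children, increased by one if that rank occurs at least twice. By induction, a root of rank $s$ yields a binary tree of depth $s$ with the required property.

At each vertex mark one child of largest rank. Passing to an unmarked child lowers the rank. A leaf is determined by the at most $s$ levels at which its path does this, together with the children chosen there. Hence $N^{1/4}\le2^Lg^{4s}$, and $s\ge\ln N/(24\ln g)$. Q.E.D.

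**Proof of Theorem 2.** Let $\varepsilon=\sup_\alpha(1-P^*(\alpha))$. We may assume $\varepsilon\le(\ln N)^2/N$. Note that $(1-\varepsilon)\lambda_\alpha\le|W_\alpha|\le\lambda_\alpha$, so $\lambda_\alpha\le2N$.

The subprobability density of the value returned at step 2 is a step function with at most $2|W_\alpha|$ jumps. On $[\alpha_2,\alpha_2+1]$ we have $f_\alpha'\le-c$. Lemma 4 gives $\varepsilon\ge c/|W_\alpha|$, and therefore
$$\lambda_\alpha\ge cN/(\ln N)^2.\tag{8}$$

*Part 1. A range of shapes on which the window moves little.*

Consider the grid of shapes with mesh $N^{-1/2}$ starting at $\alpha_1$. The function
$$\pi(\alpha)=|l_\alpha-l_{\alpha_1}|+|r_\alpha-r_{\alpha_1}|$$
is nondecreasing and at most $2N$. Put $\Lambda=8N/(\alpha_2-\alpha_1)$, and let $\alpha_*$ maximize $\pi(\alpha)-\Lambda\alpha$ over the grid. Then $\alpha_*$ lies in the first quarter of $[\alpha_1,\alpha_2]$.

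Put $\lambda=\lambda_{\alpha_*}$ and $\tau=\eta\lambda/\Lambda$, where $\eta$ is a small constant. Let $A$ be the set of grid points in $[\alpha_*,\alpha_*+\tau]$. This range lies in $[\alpha_1,\alpha_2]$, and $|A|\ge\tau\sqrt N\ge N^{2/5}$ by (8).

For $\alpha\in A$ we have $\pi(\alpha)-\pi(\alpha_*)\le\eta\lambda$. The windows $W_\alpha$, $\alpha\in A$, therefore have a common index. By monotonicity, as $\alpha$ runs through $A$, each entry enters or leaves the window at most once. In particular, every entry in use belongs to the first or the last window.

Change the coordinate of the table so that $T_{\alpha_*}$ is the identity, and write $T_\alpha z=\sigma_\alpha(z+\mu_\alpha)$. For $\alpha\in A$ and large $N$, (1) gives
$$\|F_\alpha-F_{\alpha_*}\|_1\le\eta\lambda+\varepsilon(\lambda_\alpha+\lambda)\le2\eta\lambda.$$
Also $|\alpha-\alpha_*|\le C\eta$. The identity is the only affine map preserving a gamma law. By the convergence of types theorem and compactness of $[\alpha_1,\alpha_2]$, we can therefore fix $\eta$ so small that
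$$\tfrac12\le\lambda_\alpha/\lambda\le2,\qquad\tfrac12\le\sigma_\alpha\le2,\qquad|\mu_\alpha|\le1\qquad(\alpha\in A).$$
Thus $F_\alpha$ vanishes below $-1$, and for all $z$ above a suitable constant,
$$\tfrac14\le-F_\alpha'/F_\alpha\le2,\qquad c\lambda e^{-2z}\le F_\alpha(z)\le C\lambda e^{-z/4}.\tag{9}$$

Let $R_0$ be a large constant, and let $R$ be an integer with $R_0\le R\le(\ln N)/50$. We shall prove that, with $c$ independent of $R$,
$$\int_R^{2R}(F_\alpha-G_\alpha)\ge c\,\tau\ln N\quad\text{for at least half of the }\alpha\in A.\tag{10}$$

This implies the theorem. Sum over the powers of two $R$ in this range, of which there are at least $c\ln\ln N$, and average over $A$. By (1) we obtain $2\varepsilon\lambda\ge c\tau\ln N\ln\ln N$. Finally, $\tau/\lambda=\eta/\Lambda\ge c/N$.

From now on $R$ is fixed. By (8) and (9),
$$F_\alpha\ge c\lambda e^{-4R}\ge N^{9/10}\quad\text{on }[R-1,2R+1].\tag{11}$$

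*Part 2. Counting the endpoints of entries that enter or leave.*

Call an entry *exceptional* if $p_i<1/2$ or if $I_i$ reaches beyond $32R$. A window contains at most $2\varepsilon\lambda_\alpha$ entries of the first kind. Any other exceptional entry in use lies in $[-1,\infty)$, so it contributes at least $1/5$ to $\int_{16R}^\infty G_\alpha$. By (1) and (9), applied to the first and last windows, at most $C\lambda e^{-4R}$ exceptional entries are ever in use.

A *cell* is an interval $Q=[k,k+1]$ with integer $R\le k<2R$. Put $Q^+=[k-1,k+2]$, and write $F_\alpha[Q]=\int_{Q^+}F_\alpha$. A nonexceptional entry in use that has an endpoint in $Q$ contributes mass at least $c/R$ to $Q^+$.

Fix $Q$. Let $a(\alpha)$ be the mass in $Q^+$ of the entries of $W_\alpha$ that are absent from the first window. Let $b(\alpha)$ be the mass in $Q^+$ of those absent from the last window. Then $a$ is nondecreasing and $b$ is nonincreasing. Furthermore, $\int_{Q^+}G_\alpha$ equals $a(\alpha)+b(\alpha)$ plus a nonnegative constant.

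Let $\beta\in A$ minimize $F_\alpha[Q]$. Define a measure $\omega_Q$ on the gaps between consecutive points of $A$ as follows.

- A gap to the left of $\beta$ receives the increase of $a$ across it, divided by $F_\beta[Q]$.
- A gap to the right of $\beta$ receives the decrease of $b$ across it, divided by $F_\beta[Q]$.
- The gap starting at $\beta$, if there is one, receives an additional unit mass.

Since $a(\beta)+b(\beta)\le F_\beta[Q]$, the total mass is at most 2.

Let $H=[\alpha,\alpha']$ have its ends in $A$. Put $\Delta a=a(\alpha')-a(\alpha)$ and $\Delta b=b(\alpha)-b(\alpha')$. Then
$$\min(\Delta a,\Delta b)\le\omega_Q(H)\,F_{\alpha'}[Q].$$
If $H$ lies on one side of $\beta$, this follows from the definition and the minimality of $F_\beta[Q]$. Otherwise $\omega_Q(H)\ge1$ and $\Delta a\le F_{\alpha'}[Q]$. By (1) we also have
$$|\Delta a-\Delta b|\le\bigl|F_{\alpha'}[Q]-F_\alpha[Q]\bigr|+2\varepsilon\lambda.$$

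Let $\omega_0(H)$ be the number of exceptional entries that enter or leave during $H$, divided by $\lambda e^{-4R}$. Let $k(Q,H)$ be the number of endpoints in $Q$ of all entries that enter or leave during $H$. Since $\Delta a+\Delta b=|\Delta a-\Delta b|+2\min(\Delta a,\Delta b)$, we obtain
$$k(Q,H)\le CR\Bigl(\bigl|F_{\alpha'}[Q]-F_\alpha[Q]\bigr|+\varepsilon\lambda+\omega_Q(H)F_{\alpha'}[Q]\Bigr)+2\lambda e^{-4R}\omega_0(H).\tag{12}$$

The measure $\omega=\omega_0+R^{-1}\sum_Q\omega_Q$ has total mass at most $C$. Call a point of $A$ *good* if
$$\omega(H)\le C_1|H|/\tau\tag{13}$$
for every such interval $H$ containing it. The other points can be covered by intervals violating (13), with no point in more than two of them. The total length of these intervals is at most $C\tau/C_1$. Each contains at most $2|H|\sqrt N$ grid points. For a large constant $C_1$, at least three quarters of the points of $A$ are therefore good.

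*Part 3. A tree of shapes.*

For $1/2\le u\le3$ write
$$\psi_\alpha(u)=\ln F_\alpha(Ru)=c_0+c_1u+M\ln(u+\kappa),\qquad\kappa=\mu_\alpha/R,$$
and put $v_\alpha=(c_0,c_1,M,\kappa)$. Here $|\kappa|\le1/4$, and $M$ lies in a compact subset of $(0,\infty)$. The points $v_\alpha$ lie in a cube of side $O(\ln N)$. Their mutual distances are at least $N^{-1/2}$, because $M$ is one of the coordinates.

For $\chi=\psi_\alpha-\psi_{\alpha'}$ and $\Delta=|v_\alpha-v_{\alpha'}|$ we have
$$\max_{[1/2,3]}|\chi^{(j)}|\le C\Delta\quad(0\le j\le3),\qquad\max_{[1,2]}|\chi|\ge c\Delta.\tag{14}$$
The first assertion is clear. For the second, the numbers $\psi_\alpha''(1)=-M/(1+\kappa)^2$ and $\psi_\alpha''(2)=-M/(2+\kappa)^2$ determine $M$ and $\kappa$ in a Lipschitz manner. Together with $\psi_\alpha(1)$ and $\psi_\alpha(2)$, they then determine $c_0$ and $c_1$ in the same manner. Thus $\Delta\le C(\|\chi\|+\|\chi''\|)$ in the maximum norm on $[1,2]$. Now use the interpolation inequality $\|\chi''\|\le s\|\chi'''\|+C_s\|\chi\|$ with $s$ small.

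Take any subset of $A$ containing at least half of its points. It contains at least $|A|/4$ good points. For at least $N^{1/3}$ of these, $v_\alpha$ lies in one half-open unit cube. Apply Lemma 5 to them with a large constant $B$. To prove (10), it suffices to show that some leaf of the resulting tree satisfies the inequality in (10).

*Part 4. Each level of the tree contributes $c\tau$.*

For a vertex $S$ put
$$m_S(z)=\min_{\alpha\in S}\bigl(F_\alpha(z)-G_\alpha(z)\bigr)\ge0.$$
Let $S_1,S_2$ be the children of $S$. Let $\Delta$ be the distance between a fixed point of $S_1$ and a fixed point of $S_2$. Then $N^{-1/2}\le\Delta\le1$, the children have diameter at most $\Delta/B$, and $S$ has diameter at most $3\Delta$.

By (14), if $B$ is large enough, there is an interval $U\subset[1,2]$ of length $c$ on which, after possibly interchanging the children,
$$\chi=\psi_\alpha-\psi_{\alpha'}\ge c\Delta\qquad\text{for all }\alpha\in S_1,\ \alpha'\in S_2.$$
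For $z=Ru$ with $u\in U$, (9) and (14) give
$$F_\alpha'(z)-F_{\alpha'}'(z)=F_{\alpha'}'(z)(e^{\chi}-1)+F_\alpha(z)\frac{\chi'(u)}R\le-c\Delta F_{\alpha'}(z),\tag{15}$$
provided that $R_0$ is large enough.

By (9) and (14), all the values $F_\alpha(z)$ with $\alpha\in S$ and $z\in Q^+$ are within a constant factor of one number $F_Q$. For a fixed $z\in Q^+$, any two of them differ by at most $C\Delta F_Q$.

Let $H=[\min S,\max S]$. Its length is at most $3\Delta$, so (13) gives $\omega(H)\le C\Delta/\tau$. The interval $RU$ contains at least $cR$ cells. By Markov's inequality, at least half of them satisfy $\omega_Q(H)\le C\Delta/\tau$.

Consider such a cell. By (11),
$$\varepsilon\lambda\le2(\ln N)^2\le\Delta F_Q,\qquad\lambda e^{-4R}\le CF_Q.$$
Since $\tau\le C$, inequality (12) yields
$$k(Q,H)+1\le CR\,\Delta F_Q/\tau.$$

Between the endpoints counted by $k(Q,H)$, the functions $G_\alpha$, $\alpha\in S$, differ from each other by constants. On each such piece, $m_{S_1}-m_{S_2}$ is therefore a difference of two minima of finitely many functions of the form $F_\alpha-\text{const}$. It is absolutely continuous, and its derivative is a.e. one of the differences in (15). Lemma 4 gives
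$$\int_Q|m_{S_1}-m_{S_2}|\ge\frac{c\,\Delta F_Q}{R\,\Delta F_Q/\tau}=\frac{c\tau}R.$$

Sum over these $cR$ cells and use $\min(x,y)=\frac12(x+y)-\frac12|x-y|$. We obtain
$$\int_R^{2R}m_S\le\frac12\int_R^{2R}m_{S_1}+\frac12\int_R^{2R}m_{S_2}-c\tau.$$
Iterate this from the root, where the left side is nonnegative. The tree has depth at least $c\ln N$, so the average of $\int_R^{2R}(F_\alpha-G_\alpha)$ over its leaves is at least $c\tau\ln N$. This proves (10), and with it the theorem. Q.E.D.

## 5. CONCLUDING REMARKS

1. For shared tables with $N$ entries, the smallest worst-case probability of leaving the fast steps has exact order $\ln N\ln\ln N/N$. This holds on every fixed nondegenerate interval of shapes bounded away from 1, including $[\alpha_0,\infty)$.

2. The constant in Theorem 1 is not shown to remain bounded as $\alpha_0\to1$. Smaller shapes can be reached with the same table by the classical identity $X_\alpha\overset{d}{=}X_{\alpha+1}U^{1/\alpha}$ (see [3]), at the cost of computing a power for each use.

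3. Lemma 3 does not refer to gamma rv's. It gives a shared table for any family that splits, as in (3) and (4), into a fixed part, a growing part and a shrinking part satisfying its hypotheses.

4. Theorem 2 uses the monotone motion of the window, the affine form of $T_\alpha$, and the fact that the entries do not depend on $\alpha$. We do not know whether windows that jump back and forth can do better.

5. The results are asymptotic. The constants have not been optimized, and no claim is made about running times at practical table sizes.
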